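\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Near-Optimal Aggregation for Every Asynchronous Schedule in Convex Federated Learning with Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous federated learning (FL), a schedule specifies which devices contribute, when they start training, and when they report. We determine, up to logarithmic factors, the least error achievable on each schedule. We assume that the losses are convex and that devices holding the same class share its loss function. Local computation and message lengths may be arbitrarily large. The schedule is fixed, and the error is the worst case over the losses and the model dimension. If the class losses have root-mean-square Lipschitz constant at most $G$ and a minimizer lies within distance $B$ of the initial model, the minimax error is between $GB/(109\,\ell_N\ell_\tau\cC)$ and $GB/\cC$. Here $\cC$ is the value of a semidefinite program built from the schedule and the label sets, and $\ell_N,\ell_\tau$ are logarithmic in the number of concurrent devices and the longest training time. When training intervals do not overlap, the error is exactly $GB/\cC$. The upper bound is achieved by proximal local training and signed averaging of stale models, with weights planned from the schedule. Up to logarithms, $\cC$ is also given by a scalar recursion in the ages of the classes and a spectral label variance. For smooth strongly convex losses with condition number $\kappa$ and a known initial gradient, the optimality gap can be halved if and only if $\cC\gtrsim\sqrt\kappa$, up to the factor $\ell_N\ell_\tau$.
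\end{abstract}

\begin{IEEEkeywords}
Federated learning, asynchronous training, label skew, scheduling, aggregation, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains one model on data that stay on many devices \cite{mcmahan}. The devices differ in computing speed and link quality, and each may hold only a few of the classes. Asynchronous protocols \cite{xie,nguyen} avoid waiting for the slowest device. In return, the server must combine models of different ages that were trained on different classes.

Hu, Chen and Larsson \cite{hu} study this problem for a wireless system with periodic aggregation. They ask which ready devices should be scheduled and how their models should be weighted. Among devices with good channels, their scheduler minimizes the variance of the pooled label histogram. Their weights are exponential in the age of an update. Their analysis covers one local step per round and bounds the error by a decaying term plus a constant. Related label-aware designs appear in \cite{fedcbs,fedpals,fedraw}. These works analyze particular rules. They do not say how much a given schedule allows one to learn, which is the benchmark needed to compare either schedules or aggregation rules.

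Such benchmarks are known in more regular settings. For synchronous rounds, there are lower bounds for unrelated or similar local losses \cite{arjevani} and for randomly allocated data \cite{lee}, and accelerated methods that exploit similarity \cite{sdane}. Finite sums with freely chosen proximal queries are treated in \cite{ws}. The graph oracle model \cite{graph} allows general dependencies between computations, with lower bounds expressed through the depth and size of the graph. For stochastic gradient oracles, optimal time complexities are known for identical and for unrelated local losses, even with time-varying speeds \cite{tr,tyurin25}; see \cite{tyurin26} for the difficulty of interpolating between these two cases. A primal-dual method with different periodic update rates is given in \cite{zhang}. To our knowledge, no earlier result gives matching bounds for an individual pattern of delays and participation when the devices hold overlapping classes and train locally.

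We give such bounds for convex losses that are shared exactly within each class. The results are dimension-free and concern the worst-case losses for a fixed schedule. The contributions are as follows.
\begin{itemize}
\item We assign a capacity $\cC$ to each schedule. For Lipschitz losses it determines the minimax error up to two logarithmic factors, and exactly if no two training intervals overlap. For smooth strongly convex losses with a known initial gradient, it determines up to the same factors whether the optimality gap can be halved. The lower bounds cover randomized algorithms with arbitrarily long messages.
\item We show that, when the schedule is known in advance, the architecture of \cite{hu} suffices: one regularized local solve per job, followed by averaging of stale models. The weights must be allowed to be negative. Nonnegative weights can turn an error of order $1/T$ into one of order $1/\sqrt T$.
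\item We derive an explicit scheduling criterion that is equivalent to $\cC$ up to logarithms. It involves the \emph{cumulative} label imbalance and the \emph{spectral} label variance of concurrent devices. Balance of the pooled histogram in each round does not determine the error.
\end{itemize}

Several of our tools have earlier sources. The aggregation rule is a frugal resolvent splitting in the sense of \cite{ryu,mt,bredies}, and such splittings have been designed by semidefinite programming in \cite{bassett}. Deriving methods from a semidefinite description of the worst case follows \cite{drori}. Bounded partial sums are used to order training samples in \cite{grab}. The lower bound uses random rotations as in \cite{ws}, the isolation idea of \cite{vv}, and a special case of the boundedness of products of affine projections \cite{meshulam}. The main step here is to turn a dual solution of the design problem, for any schedule, into losses that resist arbitrary local training.

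\section{System Model}
There are $\omega$ classes with target probabilities $p_j>0$. Class $j$ has a convex loss $f_j:\R^d\to\R$, and the objective is
\[
F(\theta)=\sum_{j=1}^{\omega}p_jf_j(\theta).
\]
We write $\theta^*$ for a minimizer and $F^*=F(\theta^*)$. The initial model is $\theta_0=0$. A device that holds class $j$ has access to $f_j$. This describes label skew at the level of population losses. It also describes finite data exactly if a ``class'' is a data shard stored on one or more devices. For scalars or vectors indexed by the classes, let
\[
\|y\|_p^2=\sum_jp_j\|y_j\|^2,\qquad \|b\|_{1/p}^2=\sum_j\frac{\|b_j\|^2}{p_j},\qquad \bar y=\sum_jp_jy_j .
\]

\subsection{Asynchronous Schedules with Periodic Aggregation}
Time is divided into periods $1,\dots,T$. A \emph{job} $i$ occupies an interval $I_i$ of periods and runs on a device with a nonempty label set $\cL_i$. It receives a message from the server at the start of $I_i$ and replies at the end of $I_i$. The jobs of one device occupy disjoint intervals. A \emph{schedule} $\cJ$ is any finite nonempty set of jobs. We write $i\prec i'$ if $I_i$ ends before $I_{i'}$ starts.

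Every realization of the training times, channels and scheduling decisions in \cite{hu} gives a schedule, consisting of the jobs that are uploaded. Synchronous rounds, partial participation and long outages are special cases.

Let $N$ be the largest number of jobs running in one period and $\tau$ the largest length of a job. Put
\[
\ell_N=1+\lceil\log_2N\rceil,\qquad \ell_\tau=1+\lceil\log_2\tau\rceil .
\]
We assume throughout that no job holds all classes, since such a job could minimize $F$ alone.

\subsection{Admissible Algorithms}
Job $i$ may make oracle calls of two kinds.
\begin{enumerate}
\item It chooses $\theta$ and obtains $f_j(\theta)$ and $\partial f_j(\theta)$ for all $j\in\cL_i$.
\item It chooses $w_j\ge0$, $\lambda>0$ and $z$, and obtains the minimizer of $\sum_{j\in\cL_i}w_jf_j(\theta)+\frac\lambda2\|\theta-z\|^2$.
\end{enumerate}
An algorithm specifies the calls, the messages and the final output $\hat\theta$ for every dimension $d$. It knows $p$, the schedule and the constants in the assumptions below. It may be adaptive, use shared randomness, keep any state, and send messages of any length. The number of calls per job is bounded by some $Q$, which may be arbitrarily large but does not depend on $d$. Lower bounds in this model also apply to methods that compress their updates.

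\subsection{Design Questions}
We address two questions.
\begin{enumerate}
\item For a given schedule, what is the least achievable error, and which aggregation rule achieves it?
\item Which features of the label sets and the timing make a schedule good?
\end{enumerate}

\section{Aggregation Design and Scheduling Criterion}

\subsection{Flow-based Model Aggregation}
Add a node $0$ that precedes all jobs and a node $*$ that follows all other nodes. A \emph{unit flow} assigns a real number $c_{ii'}$, possibly negative, to every pair $i\prec i'$. Its outflow from $0$ is one, and its inflow equals its outflow at every job.

\begin{definition}[Design and capacity]\label{def:cap}
A \emph{design} consists of a unit flow $c$, class weights $w_i\in\R_+^\omega$ supported on $\cL_i$ for $i\in\cJ$, and output weights $m_i\in\R$ for $i\in\{0\}\cup\cJ$. Put $w_0=0$, $b_i=m_ip-w_i$ and $M=\sum_im_i$. We require that $\sum_iw_i\le Mp$ coordinatewise and that
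\begin{equation}\label{eq:lmi}
\Big\|\sum_{i\ne*}b_i(\xi_i-\xi_*)\Big\|_{1/p}^2\le\sum_{i\prec i'}c_{ii'}(\xi_i-\xi_{i'})^2
\end{equation}
for all real numbers $\xi_i$ indexed by the nodes. The \emph{capacity} $\cC$ is the supremum of $M$ over all designs.
\end{definition}

By a Schur complement, \eqref{eq:lmi} is a linear matrix inequality in $(c,w,m)$. Hence $\cC$ is the value of a semidefinite program of size polynomial in $|\cJ|$ and $\omega$. The design with $c_{0*}=m_0=1$ and all other entries zero shows that $\cC\ge1$.

Let $\lambda_i=\sum_{i'\prec i}c_{i'i}$. Taking $\xi$ to be the indicator of job $i$ in \eqref{eq:lmi} gives $\lambda_i\ge0$. Averaging all paths from $0$ to $*$ gives a strictly positive unit flow $c^+$. Replacing $c$ by $(1-\delta)c+\delta c^+$ and multiplying $(w,m)$ by $\sqrt{1-\delta}$ preserves feasibility. We may therefore use designs with all $\lambda_i>0$ and $M$ arbitrarily close to $\cC$.

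Given such a design and a step size $\alpha>0$, the server sends $z_i$ to job $i$, and the job returns $\theta_i$:
\begin{equation}\label{eq:alg}
z_i=\frac1{\lambda_i}\sum_{i'\prec i}c_{i'i}\theta_{i'},\qquad
\theta_i=\argmin_\theta\Big\{\sum_jw_{ij}f_j(\theta)+\frac{\lambda_i}{2\alpha}\|\theta-z_i\|^2\Big\}.
\end{equation}
The output is $\hat\theta=\frac1M\sum_im_i\theta_i$. Each job downloads one model, makes one oracle call and uploads one model.

\subsection{Label-aware Scheduling Criterion}
Every interval $I_i$ contains a unique period that is divisible by the highest power of two. Call it the \emph{center} of job $i$. \emph{Round} $t$ is the set of jobs with center $t$; it has at most $N$ members. A class is \emph{present} in round $t$ if one of these jobs holds it, and \emph{absent} otherwise.

\begin{definition}[Spectral label variance]\label{def:rho}
For a nonempty round $t$ and $D=\operatorname{diag}(p)$, let
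\[
\rho_t^2=\min_{\pi,h}\ \lambda_{\max}\Big(\sum_i\pi_i\,D^{-1/2}(h_i-p)(h_i-p)^{\mathsf T}D^{-1/2}\Big).
\]
Here $\pi$ is a probability vector on the jobs of the round, and $h_i$ is a probability vector supported on $\cL_i$. For an empty round, put $1/\rho_t=0$.
\end{definition}

Since no job holds all classes, $\rho_t>0$. When $\sum_i\pi_ih_i=p$, the eigenvalue above is the squared maximal correlation \cite{renyi} between job and label.

\begin{definition}[Balanced weight]\label{def:ledger}
The \emph{balanced weight} $\Lambda$ is the maximum of $\sum_{t=1}^Tm_t$ over $0\le m_t\le1/\rho_t$ and vectors $w_t\ge0$ supported on the classes present in round $t$, subject to
\begin{equation}\label{eq:ledger}
\Big\|\sum_{s\le t}(m_sp-w_s)\Big\|_{1/p}\le1,\qquad t=1,\dots,T.
\end{equation}
\end{definition}

Thus a round contributes at most $1/\rho_t$, and the accumulated label imbalance must stay bounded. There is also a greedy version of this quantity. Let $t_j(t)$ be the last round before $t$ in which class $j$ is present, or $0$ if there is none. Put $K(0)=0$ and
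\begin{equation}\label{eq:clock}
K(t)=\max\Big\{K\le K(t-1)+\frac1{\rho_t}\ :\ \sum_{j\text{ absent in round }t}p_j\big(K-K(t_j(t))\big)^2\le1\Big\}.
\end{equation}
We call $K$ the \emph{class-age clock}. It runs as fast as the spectral label variance permits, and it stops when the mean-square age of the classes, measured on the clock itself, reaches one.

\section{Convergence Analysis}
We consider two families of losses.

\begin{assumption}[Lipschitz losses]\label{as:lip}
Each $f_j$ is convex and $G_j$-Lipschitz, where $\sum_jp_jG_j^2\le G^2$, and $F$ has a minimizer with $\|\theta^*\|\le B$. The constants $G_j$ may differ between classes.
\end{assumption}

\begin{assumption}[Smooth strongly convex losses]\label{as:sm}
Each $f_j$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The gradient $\nabla F(0)$ is given to the algorithm.
\end{assumption}

Let $\cE$ be the infimum over admissible algorithms of the supremum of $\E F(\hat\theta)-F^*$ over all dimensions and all losses satisfying Assumption~\ref{as:lip}.

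\begin{theorem}\label{th:main}
For every $p$ and every schedule in which no job holds all classes,
\begin{equation}\label{eq:main}
\cC\ \le\ \frac{GB}{\cE}\ \le\ 1+12\,\ell_N\Lambda\ \le\ 109\,\ell_N\ell_\tau\,\cC .
\end{equation}
Under Assumption~\ref{as:lip}, rule \eqref{eq:alg} with $\alpha=B/G$ has error at most $GB/M$. If no two jobs overlap in time, then $\cE=GB/\cC$.
\end{theorem}

\begin{theorem}\label{th:smooth}
Consider a schedule as in Theorem~\ref{th:main} and the requirement that
\begin{equation}\label{eq:half}
\E F(\hat\theta)-F^*\le\tfrac12\big(F(0)-F^*\big)
\end{equation}
for all dimensions and all losses satisfying Assumption~\ref{as:sm}. If $\cC>9\sqrt\kappa$, then rule \eqref{eq:alg}, applied to the corrected losses $f_j(\theta)-\ip{\nabla f_j(0)-\nabla F(0)}{\theta}$, meets this requirement for a suitable design and step size. If $\cC\le\sqrt\kappa/(2400\,\ell_N\ell_\tau)$, no admissible algorithm meets it.
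\end{theorem}

\noindent\emph{Proof of both theorems.} See Section~\ref{sec:pfmain}.\hfill$\square$

\medskip
The next result makes these quantities explicit. For a histogram $h$, let $\Omega_p(h)=\|h-(\sum_jh_j)p\|_{1/p}^2$. For uniform $p$, this is $\omega$ times the label variance of \cite{hu}.

\begin{proposition}\label{pr:explicit}
(a) If the jobs are $1\prec2\prec\dots\prec n$, then $\cC$ is the supremum of $M$ over vectors $w_i\ge0$ supported on $\cL_i$ such that
\[
\Omega_p\Big(\sum_{i\le t}w_i\Big)\le1\quad(t<n),\qquad \sum_{i\le n}w_i\le Mp,\qquad\Big\|Mp-\sum_{i\le n}w_i\Big\|_{1/p}\le1 .
\]
(b) For every schedule, $K(T)\le\Lambda\le\sqrt{8\ln(2/p_{\min})}\,K(T)$, where $p_{\min}=\min_jp_j$.
\end{proposition}

\noindent\emph{Proof.} See Section~\ref{sec:pfexplicit}.\hfill$\square$

\begin{remark}[The cost of staleness]
Shrink every job to its center. This gives a synchronous schedule with partial participation in which no update is stale. It has the same $\Lambda$. By \eqref{eq:main}, its minimax error is smaller by a factor of at most $109\,\ell_N\ell_\tau$. Up to this factor, delays matter only through the way they group the jobs into rounds.
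\end{remark}

\begin{remark}[Heterogeneity]
The class losses in the lower bound of Theorem~\ref{th:main} have a common minimizer. Measures of disagreement between local optima, such as the metric $\Gamma$ in \cite{hu}, therefore vanish on the hard instances.
\end{remark}

\begin{remark}[Knowledge of the schedule]
Rule \eqref{eq:alg} needs the schedule in advance, but the value $\cE$ does not. For given devices and horizon there are finitely many schedules, and each job can return one model for every schedule consistent with the past. This is admissible, although impractical. The hard losses do depend on the schedule. Our lower bounds thus do not cover schedulers that react to the losses, or randomization of the schedule after the losses are fixed, which is known to help \cite{ws}.
\end{remark}

\section{Comparison of Policies}
The comparisons below are analytical. They use uniform $p$ and Assumption~\ref{as:lip}.

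\subsection{Comparison of Scheduling Policies}
\emph{Equally balanced rounds can have very different values.} Let $q$ be prime, and identify the $\omega=q^2$ classes with the points of the affine plane of order $q$. Consider two synchronous schedules with $q^2+q$ devices in each round. In the first, there is one device for every line. In the second, there are $q+1$ devices for each of $q$ parallel lines. In both, each device holds $q$ classes in equal amounts, and the pooled histogram is exactly uniform.

Take uniform $\pi$ and uniform $h_i$ in Definition~\ref{def:rho}. Since two points lie on exactly one line, the eigenvalue is $1/(q+1)$ for the first schedule. For the second it is $1$. Both values are optimal. If each job holds at most $q$ classes, the matrix has trace at least $q-1$ and rank at most $q^2-1$. In the second schedule, its compression to the vectors that are constant on each parallel line has trace $q-1$ and rank at most $q-1$.

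All classes are always present, so $\Lambda=T\sqrt{q+1}$ for the first schedule and $\Lambda=T$ for the second. By Theorem~\ref{th:main}, the ratio of the minimax errors is at least of order $\sqrt q/\log q$.

\emph{Slow devices can be worth scheduling.} Suppose that each class has a single-class device that finishes in every period. Suppose also that the devices of the first schedule finish every $\tau$ periods, where $\tau$ is a power of two dividing $T$. The same calculations give
\[
\Lambda=T+\frac T\tau\big(\sqrt{q+1}-1\big).
\]
Up to logarithms, the slow devices improve the order of the error exactly when $\tau\ll\sqrt q$.

\emph{Balancing each round separately can prevent convergence.} Let $\omega\ge3$, and let two devices have equally many samples. The first holds classes $1,\dots,\omega-1$ in equal amounts, and the second holds class $\omega$. One device is scheduled per period. Minimizing the label variance of each round always selects the first. Proposition~\ref{pr:explicit}(a) then gives $\cC\le\sqrt\omega$, so $\cE\ge GB/\sqrt\omega$ for every $T$. If the devices alternate, the weights $w_{ij}=\sqrt\omega\,p_j$ on $\cL_i$ give $\cE\le2GB/(\sqrt\omega\,T)$ for even $T$.

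\subsection{Comparison of Aggregation Policies}
The age-aware weights of \cite{hu} are nonnegative for every value of their parameter. The familiar slowness of alternating projections shows what this restriction costs.

\begin{proposition}
Let $\omega=2$, and let two single-class devices alternate for an even number $T$ of one-period jobs. Then $\cE\le GB/T$. Consider any method in which each local model is a proximal point of the local loss, and in which each proximal center and the output are convex combinations of $\theta_0$ and earlier local models. Its worst-case error is at least $GB/(4\sqrt T)$.
\end{proposition}
\begin{proof}
Unit weights in Proposition~\ref{pr:explicit}(a) give $\cC\ge T$. For the second claim, translate $\R^2$ so that the initial model is $(B,0)$. Let $f_1$ and $f_2$ be $G$ times the distances to the lines through the origin at angles $\pm\beta$, where $\sin^2\beta=1/(4T)$. A proximal step moves a point along the segment to its projection on one line. This preserves the wedge $|x_2|\le x_1\tan\beta$ and multiplies $x_1$ by at least $\cos2\beta=1-1/(2T)$. The output therefore lies in the wedge and has $x_1\ge B/2$. There, $F=Gx_1\sin\beta\ge GB/(4\sqrt T)$, while $F^*=0$.
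\end{proof}

\section{Conclusions}
For convex FL with exactly shared class losses, one semidefinite program determines the dimension-free minimax error of every fixed asynchronous schedule up to logarithmic factors. Its solution supplies the aggregation weights. Up to logarithms, a schedule is good when it keeps the classes fresh and runs together devices with a small spectral label variance.

We have not shown that the factors $\ell_N$ and $\ell_\tau$ are necessary. Our upper bounds assume exact local solves and uncompressed models. It also remains open to obtain them with short messages and no advance knowledge of the schedule, and to maximize the criterion efficiently under channel constraints.

\section{Appendix}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:smooth}}\label{sec:pfmain}
Both upper bounds follow from one inequality.

\begin{lemma}\label{lm:upper}
For convex losses and any $y_j\in\partial f_j(\hat\theta)$, rule \eqref{eq:alg} satisfies
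\[
M\big(F(\hat\theta)-F^*\big)\le\frac{\|\theta^*\|^2}{2\alpha}+\frac\alpha2\|y\|_p^2 .
\]
\end{lemma}

The lower bounds use the following object. The subspace $V_i$ will contain all the hidden directions that job $i$ can discover.

\begin{definition}[Obstruction]
An \emph{obstruction} consists of a finite-dimensional Euclidean space $X$, subspaces $V_i$ for $i\in\cJ$ with orthogonal projections $P_i$, vectors $x^\circ,y_1,\dots,y_\omega\in X$, and numbers $v_j$, with the following properties.
\begin{itemize}
\item[(O1)] If $i\prec i'$, then $V_i\subseteq V_{i'}$. Moreover, $\bar y\perp V_i$ for all $i$, and $\bar v\le-1$.
\item[(O2)] $\ip{y_j}{Px^\circ}\le v_j$ for every finite product $P$ of projections $P_i$ with $j\in\cL_i$, including the empty product.
\item[(O3)] $X$ is an orthogonal sum of subspaces, called cells, on each of which every $P_i$ acts as the identity, as zero, or as the projection onto a line.
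\end{itemize}
Its \emph{size} is $r=\|x^\circ\|\,\|y\|_p$.
\end{definition}

\begin{lemma}\label{lm:hide}
If there is an obstruction of size $r$, then $\cE\ge GB/r$. If also $r\le\sqrt\kappa/22$, no admissible algorithm meets requirement \eqref{eq:half}.
\end{lemma}

\begin{lemma}\label{lm:build}
There is an obstruction of size at most $1+12\,\ell_N\Lambda$.
\end{lemma}

\begin{lemma}\label{lm:dual}
If $\cC<\infty$, there are $X,V_i,x^\circ,y_j,v_j$ with $\|x^\circ\|\|y\|_p\le\cC$ that satisfy (O1), and satisfy (O2) for products of at most one factor.
\end{lemma}

\begin{lemma}\label{lm:sync}
$\Lambda\le9\,\ell_\tau\,\cC$.
\end{lemma}

The lemmas are proved in the next five subsections.

\emph{Theorem~\ref{th:main}.} Under Assumption~\ref{as:lip}, $\|y\|_p\le G$ in Lemma~\ref{lm:upper}. Taking $\alpha=B/G$ gives the bound $GB/M$ and the first inequality of \eqref{eq:main}. Lemmas~\ref{lm:hide} and~\ref{lm:build} give the second inequality. In particular, $\cC$ is finite. Lemma~\ref{lm:sync} and $\cC\ge1$ give the third.

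If no two jobs overlap, the subspaces of Lemma~\ref{lm:dual} are nested. Every nonempty product of their projections then equals one of its factors, so (O2) holds. An orthonormal basis adapted to the nested subspaces gives (O3). Lemma~\ref{lm:hide} yields $\cE\ge GB/\cC$.

\emph{Theorem~\ref{th:smooth}.} The linear correction is the one used in \cite{dane}. It does not change $F$, and each job can compute it for its own classes. Put $\Delta_0=F(0)-F^*$ and $\Delta=F(\hat\theta)-F^*$. Averaging the co-coercivity inequalities of the $f_j$ gives
\[
\sum_jp_j\|\nabla f_j(\theta)-\nabla f_j(\theta^*)\|^2\le2L\big(F(\theta)-F^*\big).
\]
The corrected gradients at $\hat\theta$ are $y_j=\nabla f_j(\hat\theta)-\nabla f_j(0)+\nabla F(0)$. Their mean is $\nabla F(\hat\theta)$, and their variance is at most $\sum_jp_j\|\nabla f_j(\hat\theta)-\nabla f_j(0)\|^2$. Hence $\|y\|_p^2\le2L\Delta+4L(\Delta+\Delta_0)$. Also $\|\theta^*\|^2\le2\Delta_0/\mu$. Lemma~\ref{lm:upper} with $\alpha=1/\sqrt{\mu L}$ gives
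\[
M\Delta\le3\sqrt\kappa\,(\Delta+\Delta_0).
\]
Thus $\Delta\le\Delta_0/2$ when $M\ge9\sqrt\kappa$.

Conversely, Lemmas~\ref{lm:build} and~\ref{lm:sync} give an obstruction of size at most $109\,\ell_N\ell_\tau\cC$. Under the second hypothesis of the theorem, this is at most $\sqrt\kappa/22$, and Lemma~\ref{lm:hide} applies.\hfill$\square$

\subsection{Proof of Lemma \ref{lm:upper}}
Attach $\theta_*=\theta^*$ to the last node, and put $H=\sum_{i\prec i'}c_{ii'}\|\theta_i-\theta_{i'}\|^2$. By \eqref{eq:alg}, the vector $g_i=\frac1\alpha\sum_{i'\prec i}c_{i'i}(\theta_{i'}-\theta_i)$ is a subgradient of $\sum_jw_{ij}f_j$ at $\theta_i$. Moreover,
\[
2\alpha\ip{g_i}{\theta_i-\theta^*}=\sum_{i'\prec i}c_{i'i}\Big(\|\theta_{i'}-\theta^*\|^2-\|\theta_i-\theta^*\|^2-\|\theta_{i'}-\theta_i\|^2\Big).
\]
The right-hand side vanishes for $i=*$. Summing and using flow conservation, we get
\begin{equation}\label{eq:energy}
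2\alpha\sum_{i\in\cJ}\ip{g_i}{\theta_i-\theta^*}=\|\theta^*\|^2-H .
\end{equation}
Let $e_j=Mp_j-\sum_iw_{ij}\ge0$. By convexity,
\begin{align*}
M\big(F(\hat\theta)-F^*\big)
&=\sum_{i,j}w_{ij}\big(f_j(\theta_i)-f_j(\theta^*)\big)+\sum_{i,j}w_{ij}\big(f_j(\hat\theta)-f_j(\theta_i)\big)+\sum_je_j\big(f_j(\hat\theta)-f_j(\theta^*)\big)\\
&\le\sum_i\ip{g_i}{\theta_i-\theta^*}+\sum_{i,j}w_{ij}\ip{y_j}{\hat\theta-\theta_i}+\sum_je_j\ip{y_j}{\hat\theta-\theta^*}\\
&=\sum_i\ip{g_i}{\theta_i-\theta^*}+\sum_j\Big\langle y_j,\sum_{i\ne*}b_{ij}(\theta_i-\theta^*)\Big\rangle .
\end{align*}
Apply \eqref{eq:lmi} to each coordinate of the models. It shows that the last sum is at most $\|y\|_p\sqrt H\le\frac\alpha2\|y\|_p^2+\frac H{2\alpha}$. Now use \eqref{eq:energy}.\hfill$\square$

\subsection{Proof of Lemma \ref{lm:hide}}
\emph{Step 1: invariant sets.} Suppose that $C_j\subset X$ are nonempty compact convex sets with $P_iC_j\subseteq C_j$ whenever $j\in\cL_i$. For $\eta>0$, let $C_j'$ be the closed convex hull of all points obtained from $C_j$ by applying zero or more maps of the form
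\begin{equation}\label{eq:maps}
x\mapsto P_ix+u,\qquad j\in\cL_i,\quad u\perp V_i,\quad\|u\|\le\eta .
\end{equation}
These maps are affine, so they preserve $C_j'$.

We claim that $C_j'$ lies within distance $O(\eta)$ of $C_j$. By linearity, it is enough to bound the points obtained from $0$, and we may work in one cell. Let $q<1$ bound the absolute cosines between the finitely many distinct lines used in that cell. An identity step changes nothing. After any other step, the state is the sum of a vector of some length $a$ on the current line and an orthogonal vector of length at most $\eta$, with $a=0$ after a zero step. Projecting onto the same line leaves $a$ unchanged. Projecting onto another line gives a length of at most $qa+\eta$. Hence $a\le\eta/(1-q)$ throughout, which proves the claim.

Given $\delta\in(0,1)$, fix $\eta$ so that every $C_j'$ is within distance $\delta$ of $C_j$. For $j\in\cL_i$ we have
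\begin{equation}\label{eq:flat}
\dist(x,C_j')=\dist(P_ix,C_j')\qquad\text{whenever }\|x-P_ix\|\le\eta .
\end{equation}
Indeed, let $z\in C_j'$. Then $P_iz\in C_j'$ is within $\|x-z\|$ of $P_ix$. Also, $P_iz+(x-P_ix)\in C_j'$ is within $\|P_ix-z\|$ of $x$.

\emph{Step 2: the losses.} Let $U:X\to\R^d$ be a uniformly random linear isometry, and put $d_j(\theta)=\dist(U^{\mathsf T}\theta,C_j')$.

(a) For the first claim, let $C_j$ be the closed convex hull of the points $Px^\circ$ in (O2). Define
\[
f_j(\theta)=\|y_j\|\max\big\{(1-\delta)d_j(\theta),\ \|\theta\|-\|x^\circ\|\big\}.
\]
These functions are convex, nonnegative and $\|y_j\|$-Lipschitz, and they all vanish at $Ux^\circ$. Since $d_j(\theta)\le\|\theta\|+\|x^\circ\|$, there is an $R$, independent of $d$, such that for $\|\theta\|>R$ the second term attains the maximum and $F(\theta)\ge1$.

(b) For the second claim, rescale so that $\|x^\circ\|=1$ and $\|y\|_p=r$. Lower each $v_j$ to the supremum in (O2), so that $|v_j|\le\|y_j\|$. It follows that $r\ge1$ and $\kappa\ge22^2$. Replace $X$ by $\R\oplus X$ and $V_i$ by $\R\oplus V_i$, and let $e_0=(1,0)$. Let $C_j$ be the closed convex hull of $0$ and the points $(1,Px^\circ)/(2\mu)$. With $L_0=L/30$ and $W(\theta)=L_0(\|\theta\|^2-2\mu^{-2})$, define
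\[
\phi_j(\theta)=\max_{0\le a\le1}\Big\{\frac{aL_0}2d_j(\theta)^2+(1-a)W(\theta)+\frac{L_0}{\mu^2}a(1-a)\Big\},\qquad
f_j(\theta)=\phi_j(\theta)-\ip{Ue_0}{\theta}+\frac\mu2\|\theta\|^2 .
\]
The function $\phi_j$ is convex and at least $L_0d_j^2/2$. The maximizing $a$ is the truncation to $[0,1]$ of $\frac12+\frac{\mu^2}{2L_0}(L_0d_j^2/2-W)$. Since $d_j(\theta)\le\|\theta\|$, it equals $1$ for $\|\theta\|\le1/\mu$ and $0$ for $\|\theta\|\ge R:=\sqrt6/\mu$.

We have $\nabla\phi_j=a\nabla(L_0d_j^2/2)+(1-a)\nabla W$. Both gradients on the right are $2L_0$-Lipschitz, and they differ by at most $3L_0R$ on the ball of radius $R$. So $\nabla\phi_j$ has Lipschitz constant at most $2L_0+\frac{\mu^2}{2L_0}(3L_0R)^2=29L_0$. Since $\mu\le L/30$, Assumption~\ref{as:sm} holds. Finally, $\nabla F(0)=-Ue_0$, and $e_0$ belongs to every $V_i$.

\emph{Step 3: what an algorithm can learn.} Consider an ideal run in which job $i$ is answered using the same formulas, but with $d_j(\theta)$ replaced by $\dist(P_iU^{\mathsf T}\theta,C_j')$. These surrogate losses are convex and depend on $U$ only through $UP_i$. By (O1) and induction along $\prec$, everything that job $i$ sees is a function of $UP_i$ and the randomness of the algorithm.

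Associate a test point with each call. It is the query point for a call of the first kind and the returned minimizer for a call of the second kind. Given $UP_i$, the restriction of $U$ to $V_i^\perp$ is a uniformly random isometry into $(UV_i)^\perp$. A test point $\theta$ of job $i$ therefore satisfies
\[
\E\Big[\|(I-P_i)U^{\mathsf T}\theta\|^2\,\mathbf 1\{\|\theta\|\le R\}\Big]\le\frac{R^2\dim X}{d-\dim X}.
\]
There are at most $Q|\cJ|$ calls. With probability tending to one as $d\to\infty$, every test point thus satisfies $\|\theta\|>R$ or $\|(I-P_i)U^{\mathsf T}\theta\|<\eta$. In either case, the true and surrogate losses agree in a neighborhood of the test point, by Step~2 or by \eqref{eq:flat}. They then give the same values and subdifferentials and, by convexity, the same proximal minimizers. On this event, the real and ideal runs coincide.

The output of the ideal run depends on $U$ only through its restriction to $\sum_iV_i$, which is orthogonal to $\bar y$. The same estimate then shows that, in the real run,
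\begin{equation}\label{eq:hidden}
\ip{\bar y}{U^{\mathsf T}\hat\theta}\,\mathbf 1\{\|\hat\theta\|\le R\}\to0\quad\text{in probability as }d\to\infty .
\end{equation}

\emph{Step 4: the error.} In case (a), (O2) gives $\|y_j\|\,(d_j(\theta)+\delta)\ge\ip{y_j}{U^{\mathsf T}\theta}-v_j$. Therefore
\[
F(\hat\theta)\ge(1-\delta)\big(1+\ip{\bar y}{U^{\mathsf T}\hat\theta}-\delta\|y\|_p\big).
\]
Recall that $F\ge F^*=0$ and that $F\ge1$ outside the ball of radius $R$. Let $d\to\infty$ and then $\delta\to0$. By \eqref{eq:hidden}, the worst-case expected error is at least $1$ when $(G,B)=(\|y\|_p,\|x^\circ\|)$. Rescaling gives $\cE\ge GB/r$.

In case (b), $F(0)=0$. Evaluating $F$ at $U(1,x^\circ)/(2\mu)$ gives $F^*\le-1/(4\mu)$, and $F^*$ does not depend on $U$. If $\|\hat\theta\|>R$, then $F(\hat\theta)\ge\frac\mu2\|\hat\theta\|^2-\|\hat\theta\|\ge0$. Otherwise, write $U^{\mathsf T}\hat\theta=(s,x)$. The functional $\ip{y_j}x-v_js$ is nonpositive on $C_j$ and has norm at most $\sqrt2\|y_j\|$. For $s\ge0$, averaging over $j$ and applying the Cauchy--Schwarz inequality gives
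\[
s+\ip{\bar y}x\le\sqrt2\,r\Big(\big(\textstyle\sum_jp_jd_j(\hat\theta)^2\big)^{1/2}+\delta\Big).
\]
Here $|s|\le R$, and $R$ does not depend on $\delta$. So, up to terms that vanish in probability as $d\to\infty$ and $\delta\to0$,
\[
F(\hat\theta)\ge\frac{L_0s_+^2}{4r^2}-s\ge-\frac{r^2}{L_0}\ge-\frac1{16\mu}\ge\frac{F^*}4 .
\]
In the limit, the expected gap is at least $\frac34(F(0)-F^*)$. Hence \eqref{eq:half} fails for some $\delta$, $d$ and $U$.\hfill$\square$

\subsection{Proof of Lemma \ref{lm:build}}
\emph{Step 1: the dual of $\Lambda$.} The constraints \eqref{eq:ledger} hold strictly at $m=w=0$, so Lagrange duality applies. Write the multiplier of the $t$-th constraint as $\psi(t)-\psi(t+1)\in\R^\omega$, where $\psi(T+1)=0$. The Lagrangian is
\[
\sum_t\Big(\|\psi(t)-\psi(t+1)\|_p+m_t\big(1-\bar\psi(t)\big)+\sum_jw_{tj}\psi_j(t)\Big).
\]
Maximizing over $m$ and $w$ gives
\begin{equation}\label{eq:chase}
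\Lambda=\min_\psi\ \sum_{t=1}^T\Big(\|\psi(t)-\psi(t+1)\|_p+\frac{(1-\bar\psi(t))_+}{\rho_t}\Big),
\end{equation}
where $\psi_j(t)\le0$ is required whenever $j$ is present in round $t$. This is an offline chasing problem of the type introduced in \cite{fl}. Fix a minimizer $\psi$. For $1\le t\le T+1$, put $a_t=1-\bar\psi(t)$ and $\varphi_j(t)=\psi_j(t)+a_t$. Then $\bar\varphi(t)=1$ and $\varphi_j(T+1)=1$. Centering does not increase the norm, so $\|\varphi(t)-\varphi(t+1)\|_p\le\|\psi(t)-\psi(t+1)\|_p$.

\emph{Step 2: vectors for one round.} Fix a nonempty round $t$. Allowing several histograms per job does not change $\rho_t$, since replacing them by their mean decreases the matrix in Definition~\ref{def:rho}. By the minimax theorem, there is a matrix $Y\succeq0$ of trace one such that
\[
(h-p)^{\mathsf T}D^{-1/2}YD^{-1/2}(h-p)\ge\rho_t^2
\]
for every probability vector $h$ supported on the label set of a job in the round. Write $D^{-1/2}YD^{-1/2}$ as the Gram matrix of vectors $u_j\in\R^\omega$, and subtract their $p$-mean. Then $\bar u=0$, $\|u\|_p\le1$, and $\|\sum_jh_ju_j\|\ge\rho_t$ for every such $h$. Separating the convex hull of $\{u_j:j\in\cL_i\}$ from the origin gives unit vectors $n_i$ with
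\begin{equation}\label{eq:margin}
\ip{u_j}{n_i}\ge\rho_t\qquad(j\in\cL_i).
\end{equation}

\emph{Step 3: controlling all products in one round.} Choose $k$ uniformly from $\{0,\dots,\ell_N-1\}$. Form a random set $A$ by including each job of the round independently with probability $2^{-k}$. Let $S$ be a nonempty set of these jobs. For $k=\lceil\log_2|S|\rceil$, the conditional probability that $|A\cap S|=1$ is $|S|2^{-k}(1-2^{-k})^{|S|-1}\ge1/(2\mathrm e)$. Therefore
\begin{equation}\label{eq:iso}
\Pr\big(|A\cap S|=1\big)\ge\frac1{6\ell_N}.
\end{equation}

Let $Z_t$ be the space of functions $z(A)\in\R\times\R^\omega$, with $\|z\|^2=\E\|z(A)\|^2$. Its cells correspond to the possible values of $A$. Let $e$ and $\tilde u_j$ be the constant functions $(1,0)$ and $(0,u_j)$. For each job $i$ of the round, put
\[
Z_{t,i}=\{z\in Z_t:\ z(A)\in\spn(1,n_i)\text{ whenever }i\in A\}.
\]
Apply to $e$ a nonempty product of projections onto these subspaces, using only jobs that hold class $j$. Let $S$ be the set of jobs used and $z$ the result.

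If $A\cap S$ is empty, then $z(A)=(1,0)$. Otherwise $z(A)$ is a nonnegative multiple of $(1,n_i)$ for some $i\in S$, because $\ip{(1,n_i)}{(1,n_{i'})}\ge0$ for all $i,i'$. If $A\cap S=\{i\}$, then $z(A)=(1,n_i)/2$. By \eqref{eq:margin} and \eqref{eq:iso},
\begin{equation}\label{eq:tag}
\ip{\tilde u_j}{z}\ge\frac{\rho_t}{12\,\ell_N},\qquad\text{whereas}\qquad\ip{\tilde u_j}{e}=0 .
\end{equation}

\emph{Step 4: joining the rounds.} Let
\[
X=Z_1\oplus E_1\oplus\dots\oplus Z_T\oplus E_T\oplus E_*,
\]
where each $E_t$ and $E_*$ is a copy of $\R$, and $Z_t=\{0\}$ for an empty round. Define $x^\circ$ and $y_j$ by their components:
\[
\begin{array}{c|ccc}
 & Z_t & E_t & E_*\\\hline
x^\circ & e & 1 & 1\\
y_j & -12\,\ell_N(a_t)_+\,\tilde u_j/\rho_t & \varphi_j(t+1)-\varphi_j(t) & -1
\end{array}
\]
Put $v_j=-\varphi_j(1)$. For a job $i$ in round $t$, let $V_i=\bigoplus_{s<t}(Z_s\oplus E_s)\oplus Z_{t,i}$.

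If $i\prec i'$, the center of $i$ is earlier than that of $i'$, so $V_i\subseteq V_{i'}$. Also $\bar y\in E_*$ and $\bar v=-1$. This proves (O1), and (O3) holds by construction. For the empty product, the sum telescopes to $\ip{y_j}{x^\circ}=v_j$.

Now let $P$ be a nonempty product as in (O2), and let $t$ be the earliest round occurring in it. The subspaces of later rounds contain those of round $t$, so their projections can be deleted from $P$. Hence $Px^\circ$ agrees with $x^\circ$ before $Z_t$, has a component $z$ as in \eqref{eq:tag} in $Z_t$, and vanishes afterwards. Since $j$ is present in round $t$,
\[
\ip{y_j}{Px^\circ}\le\varphi_j(t)-\varphi_j(1)-(a_t)_+\le\psi_j(t)+v_j\le v_j .
\]
This proves (O2).

Finally, in each summand of $X$, multiply the component of $x^\circ$ by a positive number and divide the components of all $y_j$ by the same number, so that $\|x^\circ\|$ and $\|y\|_p$ receive equal contributions. If the components of $y$ vanish, set that of $x^\circ$ to zero. None of the inner products above changes. The size becomes the sum, over the summands, of the products of the two norms. This is at most
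\[
1+\sum_t\Big(\|\varphi(t)-\varphi(t+1)\|_p+\frac{12\,\ell_N(a_t)_+}{\rho_t}\Big)\le1+12\,\ell_N\Lambda,
\]
by \eqref{eq:chase}.\hfill$\square$

\subsection{Proof of Lemma \ref{lm:dual}}
Inequality \eqref{eq:lmi} is invariant under translation of $\xi$, so set $\xi_0=0$. It is equivalent to nonnegativity of the quadratic form
\[
\frac12\sum_{i\prec i'}c_{ii'}(\xi_i-\xi_{i'})^2+\frac12\sum_jp_jy_j^2-\sum_{i\ne*}\sum_jb_{ij}\,y_j(\xi_i-\xi_*)
\]
in the real variables $(\xi,y)$. This form is affine in the design, and it is positive definite at $c=c^+$, $w=m=0$. By Slater's condition, there is a positive semidefinite Lagrange multiplier. Write it as the Gram matrix of vectors $\xi_i$ and $y_j$ in a Euclidean space $X$, and put $x^\circ=\xi_*$. Then
\begin{equation}\label{eq:lag}
\frac12\sum_{i\prec i'}c_{ii'}\|\xi_i-\xi_{i'}\|^2+\frac12\|y\|_p^2+\Big[M-\sum_{i\ne*}m_i\ip{\bar y}{\xi_i-x^\circ}+\sum_{i,j}w_{ij}\ip{y_j}{\xi_i-x^\circ}\Big]\le\cC
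\end{equation}
for every $(c,w,m)$ that satisfies the constraints of Definition~\ref{def:cap} other than \eqref{eq:lmi}.

Take $w=m=0$ and the flow on the single edge $(0,*)$. This gives $\|x^\circ\|\|y\|_p\le\frac12\|x^\circ\|^2+\frac12\|y\|_p^2\le\cC$.

For a job $i$ and a node $i'\succ i$, we may add any real number to $c_{0i}$ and $c_{ii'}$ and subtract it from $c_{0i'}$. The left side of \eqref{eq:lag} stays bounded above only if $\|\xi_i\|^2+\|\xi_{i'}-\xi_i\|^2=\|\xi_{i'}\|^2$, that is, $\ip{\xi_i}{\xi_{i'}}=\|\xi_i\|^2$. Let $V_i=\spn\{\xi_{i'}:i'\preceq i\}$. These subspaces increase along $\prec$. For $i'\preceq i$, both $\ip{\xi_{i'}}{x^\circ}$ and $\ip{\xi_{i'}}{\xi_i}$ equal $\|\xi_{i'}\|^2$. Hence $P_ix^\circ=\xi_i$.

The bracket in \eqref{eq:lag} is linear in $(w,m)$, which ranges over a cone, so it is nonpositive. Taking $w=0$ and $m_i=-m_0=\pm1$ gives $\ip{\bar y}{\xi_i}=0$ for each job. Thus $\bar y\perp V_i$.

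Let $v_j$ be the largest of $\ip{y_j}{x^\circ}$ and the numbers $\ip{y_j}{\xi_i}$ with $j\in\cL_i$. Take $m_0=M=1$ and all other $m_i=0$. For each $j$ with $v_j>\ip{y_j}{x^\circ}$, put $w_{ij}=p_j$ on one maximizing job, and set all other weights to zero. The bracket equals $1+\bar v$, so $\bar v\le-1$.\hfill$\square$

\subsection{Proof of Lemma \ref{lm:sync}}
We may assume $\cC<\infty$. We use the objects of Lemma~\ref{lm:dual} to construct a feasible $\psi$ in \eqref{eq:chase}.

\emph{Step 1: a path for the server.} Let $P_{(t)}$ project onto the sum of the $V_i$ over jobs that end by period $t$. Put $P_{(0)}=0$ and $P_{(T+1)}=I$, and define
\[
\varphi_j(t)=\ip{y_j}{P_{(t)}x^\circ}-v_j .
\]
Then $\bar\varphi(t)\ge1$ for $t\le T$, and $\varphi(T+1)\le0$. The increments $J_t=P_{(t)}-P_{(t-1)}$ are mutually orthogonal projections. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
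\sum_{t=1}^T\|\varphi(t+1)-\varphi(t)\|_p\le\sum_{t=2}^{T+1}\|J_ty\|_p\,\|J_tx^\circ\|\le\cC .
\end{equation}

\emph{Step 2: deviations within a round.} The intervals of the jobs in a nonempty round $t$ all contain $t$. Their union is therefore an interval $\{t^-+1,\dots,t^+\}$, which we call the window of the round. Let $\Pi_t=P_{(t^+)}-P_{(t^-)}$, and let $\Pi_t=0$ for an empty round.

Each period $s$ lies in at most $2\ell_\tau$ windows. To see this, consider the centers $t\ge s$ whose windows contain $s$. They satisfy $t<s+\tau$, and each is divisible by a higher power of two than every other period in $[s,t]$. Their exponents of two are thus distinct, and at most one is $\lceil\log_2\tau\rceil$ or larger. So there are at most $\ell_\tau$ of them. The same argument applies to $t\le s$. Consequently $\sum_t\Pi_t\preceq2\ell_\tau I$, and the numbers $\gamma_t=\|\Pi_tx^\circ\|\,\|\Pi_ty\|_p$ satisfy
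\begin{equation}\label{eq:gamma}
\sum_t\gamma_t\le2\ell_\tau\,\cC .
\end{equation}

Fix $t$ and a job $i$ in round $t$. Both $P_i$ and $P_{(t)}$ lie between $P_{(t^-)}$ and $P_{(t^+)}$. Hence $P_i-P_{(t)}=\Pi_t(P_i-P_{(t)})\Pi_t$, and this operator has norm at most one. We can therefore write $(P_i-P_{(t)})x^\circ=\|\Pi_tx^\circ\|\,n_i$, where $n_i$ is in the range of $\Pi_t$ and $\|n_i\|\le1$. Put $u_j=\|\Pi_tx^\circ\|\,\Pi_ty_j$. Then $\bar u=0$, $\|u\|_p=\gamma_t$, and
\begin{equation}\label{eq:onestep}
\varphi_j(t)+\ip{u_j}{n_i}=\ip{y_j}{P_ix^\circ}-v_j\le0\qquad(j\in\cL_i).
\end{equation}

\emph{Step 3: truncation.} Let $\psi_j(t)=(\varphi_j(t)-\|u_j\|)_+$, where the $u_j$ are those of round $t$. By \eqref{eq:onestep}, $\psi_j(t)=0$ for every class present in the round. Moreover, $\|\psi(t)-\varphi(t)_+\|_p\le\gamma_t$, and $\psi(T+1)=0=\varphi(T+1)_+$. Taking positive parts is a contraction, so \eqref{eq:var} gives
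\begin{equation}\label{eq:psivar}
\sum_t\|\psi(t)-\psi(t+1)\|_p\le\cC+2\sum_t\gamma_t .
\end{equation}

For a nonempty round $t$, let $k_j$ be the truncation of $\varphi_j(t)$ to $[-\|u_j\|,\|u_j\|]$. Then $\varphi_j(t)\le\psi_j(t)+k_j$, so $1-\bar\psi(t)\le\bar k$. For $j\in\cL_i$ we have $k_j+\ip{u_j}{n_i}\le0$. Indeed, either $k_j\le\varphi_j(t)$ and \eqref{eq:onestep} applies, or $k_j=-\|u_j\|$. Every probability vector $h_i$ on $\cL_i$ therefore satisfies
\[
\Big\langle\sum_j(h_{ij}-p_j)(k_j,u_j),\ (1,n_i)\Big\rangle\le-\bar k .
\]
Since $\|(1,n_i)\|^2\le2$, the optimal $\pi$ and $h$ of Definition~\ref{def:rho} give
\[
\frac{(\bar k_+)^2}2\le\sum_i\pi_i\Big\|\sum_j(h_{ij}-p_j)(k_j,u_j)\Big\|^2\le\rho_t^2\sum_jp_j\big(k_j^2+\|u_j\|^2\big)\le2\rho_t^2\gamma_t^2 .
\]
Thus $(1-\bar\psi(t))_+/\rho_t\le2\gamma_t$. Combining this with \eqref{eq:chase}, \eqref{eq:gamma} and \eqref{eq:psivar}, we obtain
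\[
\Lambda\le\cC+4\sum_t\gamma_t\le(1+8\ell_\tau)\,\cC,
\]
which proves the lemma.\hfill$\square$

\subsection{Proof of Proposition \ref{pr:explicit}}\label{sec:pfexplicit}
(a) Identify $*$ with $n+1$, and let $S_t=\sum_{i\le t}b_i$ for $0\le t\le n$. A unit flow sends a total of one across each cut $\{0,\dots,t\}$. Testing \eqref{eq:lmi} on the indicator of this cut gives $\|S_t\|_{1/p}\le1$.

Conversely, suppose that these inequalities hold. Put $b_{n+1}=-S_n$ and
\[
c_{ii'}=-\ip{b_i}{b_{i'}}_{1/p}+\big(1-\|S_i\|_{1/p}^2\big)\mathbf 1\{i'=i+1\},\qquad i<i'.
\]
The total across each cut is one, so $c$ is a unit flow. Since $\sum_{i=0}^{n+1}b_i=0$,
\[
-\sum_{i<i'}\ip{b_i}{b_{i'}}_{1/p}(\xi_i-\xi_{i'})^2=\Big\|\sum_{i\le n}b_i(\xi_i-\xi_*)\Big\|_{1/p}^2 .
\]
The remaining part of $c$ is nonnegative, so \eqref{eq:lmi} holds. Finally, the partial sums $m_0+\dots+m_t$ are free for $t<n$, and $\min_m\|mp-h\|_{1/p}^2=\Omega_p(h)$. This gives the stated program.

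(b) By induction, $K=K(t-1)$ is feasible in \eqref{eq:clock}, so the clock is nondecreasing. Take $m_t=K(t)-K(t-1)$, and take $w_{tj}=p_j(K(t)-K(t_j(t)))$ for the classes present in round $t$. The $j$-th coordinate of the sum in \eqref{eq:ledger} is then zero for present classes and $p_j(K(t)-K(t_j(t)))$ for absent ones. Hence $K(T)\le\Lambda$.

For the other direction, fix any feasible $(m,w)$ in Definition~\ref{def:ledger}. It suffices to find, for every $t\ge1$, some $s<t$ with
\begin{equation}\label{eq:back}
m_{s+1}+\dots+m_t\le\sqrt{8\ln(2/p_{\min})}\,\big(K(t)-K(s)\big),
\end{equation}
since we can then iterate backwards from $T$. If $K(t)=K(t-1)+1/\rho_t$, take $s=t-1$.

Otherwise, the ages $a_j=K(t)-K(t_j(t))$ of the absent classes satisfy $\sum_jp_ja_j^2=1$. In particular, $a_j\le p_{\min}^{-1/2}$. Let $P(a)$ be the total probability of the absent classes with $a_j\ge a$, and let $a^*$ maximize $a^2P(a)$, with maximum $\sigma$. Splitting the integral at $1/\sqrt2$, we get
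\[
1=\int_0^{p_{\min}^{-1/2}}2aP(a)\,da\le\frac12+\sigma\ln\frac2{p_{\min}} .
\]
Let $s$ be the largest $t_j(t)$ among the absent classes with $a_j\ge a^*$. Then $K(t)-K(s)\ge a^*$, and all these classes are absent in rounds $s+1,\dots,t$. Comparing \eqref{eq:ledger} at times $s$ and $t$ on their coordinates gives $(m_{s+1}+\dots+m_t)\sqrt{P(a^*)}\le2$. The left side of \eqref{eq:back} is therefore at most $2a^*/\sqrt\sigma$, and \eqref{eq:back} follows.\hfill$\square$

\end{document}
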